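\documentclass[a4paper,oneside,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\calclayout

\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[PINN residuals at shocks]{PINN Residuals at Shocks:\\
A Short Proof, Arbitrary Time Dependence and Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the result of Chaumet and Giesselmann that accurate
continuous approximations of a Burgers shock have residuals which are not small
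in any $L^p$ norm, but are small in a dual norm. Their three lower bounds, for
three kinds of time dependence, all follow from one application of the chain
rule. The same computation allows arbitrary time dependence, a case they left
open. The dual norm estimate takes one integration by parts and needs no
assumption on oscillations. Additionally, we determine the infimum of the
complete $L^1$ loss over all Lipschitz functions and give a qualitative version
for systems.
\end{abstract}

\maketitle

\section{Introduction}

Physics informed neural networks (PINNs) \cite{RPK} approximate the solution of
a partial differential equation by minimizing a norm of its pointwise residual,
usually the $L^2$ norm. For nonlinear conservation laws they perform badly once
shocks are present. Chaumet and Giesselmann \cite{CG} traced this to the choice
of norm. They study approximations that spread a standing shock of the Burgers
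equation over a layer of width $2\eps$. Their main analytical result
\cite[Section~3.3 and Appendix~A]{CG} has two halves. As $\eps\to0$, the $L^1$
norm of the residual stays away from zero and its $L^2$ norm grows at least like
$\eps^{-1/2}$. On the other hand, its $L^2(0,T;W^{-1,p})$ norm tends to zero for
time-independent approximations that do not oscillate too much.

The first goal of this note is to simplify the proof of the lower bounds. The
original argument cuts the layer at a zero of the approximation $v$. This
requires control of the zero, so it is carried out three times: for stationary
profiles, for rigidly moving profiles, and under a sign condition with a zero
that does not move. General time dependence is left open there. Instead of
cutting the domain, we multiply the residual by $\eta'(v)$, where $\eta$ is a
tent function that vanishes at both states of the shock. The product is a
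space-time divergence, and integrating it gives the bound. No zero has to be
located and the motion of the layer plays no role.

The second goal is to simplify the upper bound. The residual of a stationary
approximation is the derivative of $(v^2-1)/2$, and this function is small in
$L^p$. Using this directly avoids splitting the test function, the Sobolev
embedding and both non-oscillation hypotheses of \cite{CG}.

The note is organized as follows. Section~\ref{sec:background} reviews related
work and the origin of our tools. Section~\ref{sec:main} states and proves the
result. Section~\ref{sec:ext} contains two extensions, which are not needed for
the proof, and Section~\ref{sec:discussion} discusses their scope.
Appendix~\ref{app} recovers the explicit form in which the upper bound is
written in \cite{CG}.

\section{Background on Residuals at Shocks}
\label{sec:background}

Difficulties with residual minimization at shocks were known before PINNs
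became popular. Guermond, Marpeau and Popov \cite{GMP} give an example in which
$L^1$ minimization misses the discontinuous solution of the Burgers equation.
Weak PINNs \cite{DMM} avoid the pointwise residual by testing entropy
inequalities against a second network.

The work closest to ours is \cite{CG}. Afterwards, Wang and Yang
\cite[Proposition~2.1]{WY} obtained the same growth of the strong loss for
families of smoothed shocks. Otmani, Azzouz, Groun and Ferrer \cite{OAGF} compute
the $L^1$ and $L^2$ residuals of travelling profiles for viscous systems. De
Oliveira \cite{O} computes negative Sobolev norms of the residual of $\tanh$
profiles by passing to a primitive of the residual, as we do in
Section~\ref{sec:weak}. For stationary scalar laws with transonic boundary data,
Esteve-Yag\"ue, Tsai and Osher \cite{ETO} show that the least-squares functional
has a positive infimum and that minimizing sequences miss the shock.
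Proposition~\ref{prop:loss} is a time-dependent counterpart of the first of
these two statements.

Our tools are classical. Multiplying a conservation law by $\eta'(v)$ is the
basic computation of entropy theory \cite{D}. The tent function
\[
(a-\abs{c})^+=\tfrac12\abs{c-a}+\tfrac12\abs{c+a}-\abs{c}
\]
is a combination of three Kruzhkov entropies \cite{K}, and the use of nonconvex
$\eta$ with compactly supported derivative is familiar from renormalized
solutions \cite{DL}. Our contribution is the observation that this choice turns
the estimates of \cite{CG} into one identity. We have not found this argument in
the literature on PINNs.

\section{Strong and Weak Norms of the Residual}
\label{sec:main}

\subsection{Setting}
Let $D=(x_-,x_+)$ be a bounded interval containing $0$, and let
$Q=(0,T)\times D$. The Burgers equation $u_t+f(u)_x=0$, $f(u)=u^2/2$, has the
standing shock $u(t,x)=u_0(x)=-\sgn x$ as an entropy solution. The residual of a
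Lipschitz function $v$ on $\overline Q$ is
\[
\res[v]=v_t+f(v)_x=v_t+vv_x .
\]
Networks with smooth or ReLU activations are Lipschitz on $\overline Q$.

\begin{definition}
Let $0<\eps<1$, and let $s$ be a continuous function on $[0,T]$ with
$[s(t)-\eps,s(t)+\eps]\subset\overline D$. A Lipschitz function $v$ on
$\overline Q$ is an \emph{$\eps$-approximation} with centre $s$ if
\begin{equation}\label{eq:class}
\begin{cases}
\abs{v(t,x)-1}\le\eps & \text{for } x\le s(t)-\eps,\\
\abs{v(t,x)+1}\le\eps & \text{for } x\ge s(t)+\eps,\\
\abs{v(t,x)}\le1+\eps & \text{otherwise.}
\end{cases}
\end{equation}
Its \emph{layer} is $\Sigma=\{(t,x)\in Q:\abs{x-s(t)}<\eps\}$. We call $v$
\emph{rigid} if $v(t,x)=w(x-s(t))$ with $w$ and $s$ Lipschitz, and
\emph{stationary} if moreover $s=0$.
\end{definition}

For $s=0$, condition \eqref{eq:class} is \cite[(10)]{CG}, imposed at each time.
As in \cite{CG}, the $W^{-1,p}(D)$ norm of $r$ is the supremum of
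$\int_D r\varphi\dd x$ over all $\varphi\in W_0^{1,p'}(D)$ of norm one, where
$1/p+1/p'=1$.

We use one standard fact, the chain rule \cite[Theorem~7.8]{GT}. If $v$ is
Lipschitz and $h$ is continuous and piecewise $C^1$, with bounded derivative and
finitely many corners, then $\nabla h(v)=h'(v)\nabla v$ almost everywhere. Here
$h'$ is set to zero at the corners.

\subsection{The Result}

\begin{theorem}\label{thm}
Let $v$ be an $\eps$-approximation and put $a=1-\eps$.
\begin{enumerate}
\item[(i)] Whatever the time dependence of $v$,
\[
\norm{\res[v]}_{L^1(\Sigma)}\ge a^2T-2\eps a .
\]
\item[(ii)] If $v$ is rigid, then
\[
\norm{\res[v]}_{L^1(\Sigma)}\ge\int_0^T\max\{a^2,\,2a\abs{s'(t)}\}\dd t .
\]
\item[(iii)] For $1\le p\le\infty$, both bounds hold for
$\norm{\res[v]}_{L^p(Q)}$ after their right-hand sides are multiplied by
$(2\eps T)^{1/p-1}$.
\item[(iv)] If $v$ is stationary and $1<p<\infty$, then
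\[
\norm{\res[v]}_{L^2(0,T;W^{-1,p}(D))}
\le\tfrac32\sqrt T\,\bigl((2\eps)^{1/p}+\eps\abs{D}^{1/p}\bigr).
\]
\end{enumerate}
\end{theorem}

The following table shows that each conclusion of \cite{CG} is contained in the
theorem. In the second row we use that a maximum is at least the average.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Place in \cite{CG} & Conclusion there & Follows from\\ \hline
(11), (12): stationary & $L^1\ge a^2T$, \ $L^2\ge a^2\sqrt T/(2\sqrt\eps)$ & (ii), (iii)\\ \hline
(13): rigid & $L^1\ge\frac12a^2T+a\norm{s'}_{L^1}$, \ $L^2\gtrsim\eps^{-1/2}$ & (ii), (iii)\\ \hline
Appendix A: fixed zero & $L^1\ge a^2T-2\eps(1+\eps)$, \ $L^2\gtrsim\eps^{-1/2}$ & (i), (iii)\\ \hline
(17): non-oscillatory & $L^2(0,T;W^{-1,p})$ norm tends to $0$ & (iv)\\ \hline
\end{tabular}
\end{center}

\noindent
If $v$ is only smooth on $[0,T)\times\overline D$, one applies the theorem up to
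time $T'<T$ and lets $T'\uparrow T$.

\subsection{Strong Norms}

\begin{proof}[Proof of \textup{(i)--(iii)}]
Let $\eta$ be continuous and piecewise linear with $\abs{\eta'}\le1$ and
$\eta'=0$ outside $(-a,a)$, and let $q(c)=\int_0^c z\,\eta'(z)\dd z$. By the chain
rule,
\begin{equation}\label{eq:chain}
\eta'(v)\,\res[v]=\eta(v)_t+q(v)_x .
\end{equation}
We have $v\ge a$ to the left of the layer and $v\le-a$ to its right. So $\eta'(v)$
vanishes outside the layer, and $q(v)$ equals $q(a)$ at $x_-$ and $q(-a)$ at
$x_+$. Integrating \eqref{eq:chain} over $D$ gives, for almost every $t$,
\begin{equation}\label{eq:key}
\int_{s(t)-\eps}^{s(t)+\eps}\abs{\res[v]}\dd x\ \ge\
\Bigl\lvert\, W'(t)-\int_{-a}^a c\,\eta'(c)\dd c\,\Bigr\rvert,
\qquad W(t):=\int_D\eta(v(t,x))\dd x .
\end{equation}

(i) Take the tent $\eta(c)=(a-\abs c)^+$. The right-hand side of \eqref{eq:key} is
$\abs{W'+a^2}$. Also $0\le W\le2\eps a$, because $0\le\eta\le a$ and $\eta(v)=0$
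outside the layer. Integration in time gives
\[
\norm{\res[v]}_{L^1(\Sigma)}\ge a^2T+W(T)-W(0)\ge a^2T-2\eps a .
\]

(ii) For rigid $v$ we have $\eta(v)_t=-s'\,\eta(v)_x$, hence
$W'=s'\,(\eta(a)-\eta(-a))$. The right-hand side of \eqref{eq:key} is therefore
$a^2$ for the tent, and $2a\abs{s'}$ for the ramp
$\eta(c)=\max\{-a,\min\{c,a\}\}$. Take the larger one and integrate in time.

(iii) This is H\"older's inequality on $\Sigma$, which has measure $2\eps T$.
\end{proof}

\begin{remark}
The leading term $a^2T$ is optimal: a stationary profile that decreases
monotonically from $a$ to $-a$ across the layer, and is constant on either side,
attains it. A correction of order $\eps$ is necessary in (i). Indeed, for
$T<\eps/a$ the compression wave
$v=\max\{-a,\min\{-ax/(\eps-at),\,a\}\}$ is an $\eps$-approximation with
$\res[v]=0$.
\end{remark}

\subsection{Weak Norms}
\label{sec:weak}

\begin{proof}[Proof of \textup{(iv)}]
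For stationary $v$ and $\varphi\in W_0^{1,p'}(D)$ of norm one,
\[
\int_D\res[v]\,\varphi\dd x=-\frac12\int_D(v^2-1)\,\varphi'\dd x
\le\frac12\norm{v^2-1}_{L^p(D)} .
\]
By \eqref{eq:class}, $\abs{v^2-1}$ is at most $3$ on $(-\eps,\eps)$ and at most
$3\eps$ elsewhere. Hence
$\norm{v^2-1}_{L^p(D)}\le3(2\eps)^{1/p}+3\eps\abs D^{1/p}$. Taking the $L^2$ norm
in time contributes the factor $\sqrt T$.
\end{proof}

\begin{remark}
The same proof covers moving shocks for any $f\in C^1$, compare
\cite[Remark~1]{CG}. Let the states $u_L,u_R$ and the speed $\sigma$ satisfy the
Rankine--Hugoniot condition $f(u_L)-\sigma u_L=f(u_R)-\sigma u_R=:\kappa$. For
$v=w(x-\sigma t)$ we have $\res[v]=(f(v)-\sigma v-\kappa)_x$. Suppose that $w$ is
bounded independently of $\eps$ and within $\eps$ of the respective state outside
the layer. Then $f(v)-\sigma v-\kappa$ is $O(1)$ in the layer and $O(\eps)$
outside, so the dual norm is $O(\eps^{1/p})$.
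\end{remark}

\section{Extensions}
\label{sec:ext}

\subsection{The Complete Loss}
A trained network need not satisfy \eqref{eq:class}. However, the proof of (i)
used this condition in an essential way only on the initial line and the lateral
boundary, and there the loss has its own penalty terms. Put
\[
e(v)=\norm{v(0,\cdot)-u_0}_{L^1(D)}+\norm{v(\cdot,x_-)-1}_{L^1(0,T)}
+\norm{v(\cdot,x_+)+1}_{L^1(0,T)} .
\]

\begin{proposition}\label{prop:loss}
The infimum of $\norm{\res[v]}_{L^1(Q)}+e(v)$ over all Lipschitz functions $v$ on
$\overline Q$ equals $T$. Moreover, every such $v$ satisfies
\begin{equation}\label{eq:tradeoff}
\norm{\res[v]}_{L^p(Q)}\ge
\frac{T/4-e(v)}{\bigl(2\norm{v-u}_{L^1(Q)}\bigr)^{1-1/p}},
\qquad 1\le p\le\infty .
\end{equation}
\end{proposition}

\begin{proof}
Take the tent of any height $0<a\le1$. Then $\eta$ and $q$ are $1$-Lipschitz,
$\eta\ge0$, $\eta(\pm1)=0$ and $q(-1)-q(1)=a^2$. Integrating \eqref{eq:chain} over
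$Q$ and discarding the nonnegative term at $t=T$, we get
\begin{align*}
\iint_{\{\abs v<a\}}\abs{\res[v]}
&\ge-\int_D\eta(v(0,x))\dd x+\int_0^T\bigl(q(v(t,x_+))-q(v(t,x_-))\bigr)\dd t\\
&\ge a^2T-e(v).
\end{align*}
The choice $a=1$ shows that the infimum is at least $T$. For small $\delta>0$, the
function $\max\{-1,\min\{-x/\delta,1\}\}$ has loss $T+\delta$, so the infimum is
$T$. For $a=1/2$, the set $\{\abs v<a\}$ has measure at most
$2\norm{v-u}_{L^1(Q)}$, and H\"older's inequality gives \eqref{eq:tradeoff}.
\end{proof}

For the usual quadratic loss with penalty weight $\lambda>0$ and boundary data
$g(t,x_\mp)=\pm1$, the Cauchy--Schwarz inequality now yields
\[
\norm{\res[v]}_{L^2}^2+\lambda\bigl(\norm{v(0,\cdot)-u_0}_{L^2}^2
+\norm{v-g}_{L^2((0,T)\times\partial D)}^2\bigr)
\ge\frac{T^2}{T\abs D+(\abs D+2T)/\lambda}.
\]
This bound holds for networks of every size and for all parameter values.

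\subsection{General Fluxes and Systems}
If explicit constants are not required, any entropy can replace the tent. Let
$U\subset\R^m$ be open, $f\in C^1(U,\R^m)$, and let $\eta,q\in C^1(U)$ satisfy
$q'=\eta'f'$. We write again $\res[v]=v_t+f(v)_x$.

\begin{proposition}\label{prop:systems}
Let $v_n$ be Lipschitz functions on $\overline Q$ with values in a compact set
$K\subset U$, converging in $L^1(Q)$ to a weak solution $u$ of $u_t+f(u)_x=0$.
Let $\mu$ be the distribution $\eta(u)_t+q(u)_x$ on $Q$.
\begin{enumerate}
\item[(a)] If $\mu\ne0$, then $\liminf_n\norm{\res[v_n]}_{L^1(Q)}>0$.
\item[(b)] If $1<p\le\infty$ and $\mu\notin L^p(Q)$, then
$\norm{\res[v_n]}_{L^p(Q)}\to\infty$.
\item[(c)] For $1<p<\infty$, $\res[v_n]\to0$ in the space-time dual space
$W^{-1,p}(Q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For continuous $h$ and $p<\infty$, bounded convergence gives $h(v_n)\to h(u)$ in
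$L^p(Q)$. By \eqref{eq:chain}, $\eta'(v_n)\res[v_n]\to\mu$ in distributions. Thus,
for $\phi\in C_c^\infty(Q)$ and $1\le p\le\infty$,
\[
\abs{\langle\mu,\phi\rangle}\le\max_K\abs{\eta'}\;\norm{\phi}_{L^{p'}(Q)}\,
\liminf_n\norm{\res[v_n]}_{L^p(Q)} .
\]
This proves (a). It also proves (b), since for $p>1$ a finite limit inferior
would put $\mu$ in $(L^{p'})^*=L^p$. Finally, (c) follows from
$\res[v_n]=(v_n-u)_t+(f(v_n)-f(u))_x$.
\end{proof}

Suppose $u$ is piecewise $C^1$ near a $C^1$ shock curve with speed $\sigma$ and
states $u_L,u_R$. There $\mu$ is a measure on the curve, with density
$q(u_R)-q(u_L)-\sigma(\eta(u_R)-\eta(u_L))$ with respect to $\mathrm{d}t$. If this
density does not vanish, then (a) holds, and (b) holds for every $p>1$. For a
scalar law and $\eta(u)=u^2/2$, integration by parts shows that the density is
$\int_{u_R}^{u_L}(f-\ell)\dd c$, where $\ell$ is the chord of $f$ between the two
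states. So for strictly convex $f$ every such shock is covered.

\section{Discussion}
\label{sec:discussion}

The lower bounds come from a balance for the quantity $\int_D(a-\abs v)^+\dd x$.
The flux reduces it at the rate $a^2$, but it cannot become negative, and a thin
layer holds only $O(\eps)$ of it initially. The residual has to supply the
difference. For stationary profiles alone, the computation in \cite{CG} is as
short as ours. The gain is that \eqref{eq:key} treats all kinds of time
dependence together.

Our statements concern exact norms. A loss sampled at finitely many collocation
points can miss a thin layer altogether, and we make no claim about it or about
the course of training. As in \cite{CG}, the bound in $L^2(0,T;W^{-1,p}(D))$ is
restricted to profiles that travel with the shock. For general time dependence,
Proposition~\ref{prop:systems}(c) provides the space-time substitute.

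\appendix
\section{The Weak Bound in Terms of Derivatives}
\label{app}

In \cite[(17)]{CG} the dual norm is estimated through derivatives of $F=f(v)$,
for stationary $v$. Theorem~\ref{thm}(iv) gives convergence without them, but for
completeness we recover that form too, by a variant of the argument given there.
Let $I=(-\eps,\eps)$, $A=\norm{F'}_{L^\infty(I)}$ and
$B=\norm{F'}_{L^p(D\setminus I)}$, and let $c_S$ be the norm of the embedding
$W_0^{1,p'}(D)\subset L^\infty(D)$. Put $G(x)=F(x)-F(\eps\sgn x)$. Integration by
parts on the two halves of $I$ gives
\[
\int_DF'\varphi\dd x=-\int_IG\varphi'\dd x+\bigl(F(\eps)-F(-\eps)\bigr)\varphi(0)
+\int_{D\setminus I}F'\varphi\dd x .
\]
From $\abs{G(x)}\le A(\eps-\abs x)$ we get
$\norm{G}_{L^p(I)}\le(2/(p+1))^{1/p}A\eps^{1+1/p}\le A\eps^{1+1/p}$, and
\eqref{eq:class} gives $\abs{F(\eps)-F(-\eps)}\le2\eps$. Therefore
\[
\norm{\res[v]}_{L^2(0,T;W^{-1,p}(D))}
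\le\sqrt T\,\bigl(A\eps^{1+1/p}+2c_S\eps+B\bigr).
\]
These are the three terms of \cite[(17)]{CG}, with the constants $1$ and $2$ in
place of $2p/(p+1)$ and $4$. There the term $B$ is squared separately, because
the step \cite[(14)]{CG} omits the cross term in the square of a sum. With that
term restored, the estimate follows from the one above.

\end{document}
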